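# The resolution limit of DBSCAN in high-dimensional Gaussian noise, and how subsampling lowers it

Claude

*Autonomous unpublished manuscript*

## Abstract

DBSCAN++ allows only $m$ of the $n$ data points to become core-points. It was designed to save time, yet it often clusters better than a tuned DBSCAN. We prove that subsampling can strictly improve the clustering, and we determine by how much, for clusters of arbitrary shape observed in standard Gaussian noise in $\mathbb R^D$. We assume that $m\to\infty$, that $\log m=O(D)$, that small balls on the noise-free support have mass at least $w=m^{-o(1)}$, and that $\mathrm{minPts}\le wn/2$. Then DBSCAN++ with uniform sampling has a sharp resolution limit $\Delta_*(m)$, given by
$$-\log(1-\Delta_*^2/D)-\Delta_*^2/D=2\log m/D .$$
Clusters separated by more than this limit are recovered under a suitable tuning. Smaller gaps are not resolved by any such minPts and any bandwidth, even if both are chosen using the true labels. DBSCAN is the case $m=n$, so its resolution worsens as data is added. On spherical Gaussian mixtures with $\log n=O(D)$, counting unclustered points as errors, DBSCAN needs separation of order $(D\log n)^{1/4}$, while DBSCAN++ succeeds at any separation much larger than $D^{1/4}$.

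## 1. Introduction

DBSCAN (Ester et al., 1996) is a standard method for finding clusters of unknown number and shape. Its statistical theory treats it as an estimator of density level-sets, and in that theory more data gives a better estimate.

Jang and Jiang (2019) introduced DBSCAN++, which searches for core-points in a subset of size $m$. Their analysis bounds the accuracy lost by subsampling. Their experiments, however, show a gain. With the bandwidth tuned for each method, uniform DBSCAN++ beat DBSCAN on 17 of 22 scores and worked over a wider range of bandwidths. They suggested that subsampling acts as a regularizer, but gave no theorem to this effect. Since they fixed minPts at 10, the gain might also have been one that a better minPts would give to DBSCAN itself.

In this paper, we answer this question for data of the form signal plus isotropic Gaussian noise in high dimension. Under the assumptions in the abstract, we prove the following.

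- **A sharp resolution limit.** Outside a vanishing fraction of the data, points whose signals are closer than $(1-\eta)\Delta_*(m)$ are never attached to different clusters. This holds simultaneously over all admissible hyperparameters (Theorem 1). Gaps of $(1+\eta)\Delta_*(m)$ can be resolved (Theorem 2). The limit depends neither on the shapes of the clusters nor on $n$.
- **A gain that tuning cannot reproduce.** On Gaussian mixtures, DBSCAN needs separation $\Delta_*(n)$, while DBSCAN++ needs only $\Delta\gg D^{1/4}$ (Corollary 1). When $D\asymp\log n$, this is $D^{1/2}$ against $D^{1/4}$.
- **The exact range of good bandwidths.** For two clusters, fixed minPts and $\log m=o(D)$, the successful squared bandwidths form an interval of asymptotic length $\Delta^2-2(2\sqrt2-\sqrt3)\sqrt{D\log m}$ (Theorem 3). The interval widens as $m$ decreases.

The cause is the shortest noise vectors. Among $m$ of them, the shortest has squared length about $D-\Delta_*^2$. Its data point is at squared distance about $D-\Delta_*^2+\Delta^2$ from the center of a second cluster at distance $\Delta$. If $\Delta<\Delta_*$, it is closer to that center than the second cluster's own typical points are. It is also among the densest points, so raising minPts does not remove it. Uniform sampling does. The main work is to show that no hyperparameters avoid such bridges.

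## 2. Related Works

Consistency and rates for DBSCAN and related procedures are given by Rinaldo and Wasserman (2010), Chaudhuri et al. (2014), Jiang (2017) and Wang et al. (2019). Faster procedures with level-set guarantees include edge subsampling (Jiang et al., 2020) and hashing (Esfandiari et al., 2021). The target in these works is defined by the density of the observations. Ours is the clustering of the noise-free signal. Hartigan (1981) showed that chaining makes single linkage inconsistent, and Arias-Castro (2011) studied neighborhood graphs for clusters near surfaces in fixed dimension.

For Gaussian mixtures, Dasgupta and Schulman (2000) and Arora and Kannan (2001) used concentration of distances to cluster at separation $D^{1/4}$, up to logarithmic factors. Proposition 1 below uses their idea. Borysov et al. (2014) studied linkage methods in growing dimension, and Hu (2026) studied connectivity of spherical geometric graphs uniformly in the dimension. Spectral methods can succeed at much smaller separation (Vempala and Wang, 2004), so our limit is specific to the algorithm.

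That points near a mean become *hubs* in high dimension was documented by Radovanović et al. (2010). We borrow the term *resolution limit* from Fortunato and Barthélemy (2007). We know of no earlier sharp separation threshold for DBSCAN with both hyperparameters tuned.

## 3. Algorithm

The data are $x_1,\dots,x_n\in\mathbb R^D$. We write $k$ for minPts and $\varepsilon$ for the bandwidth.

> **Algorithm 1** (DBSCAN++ with uniform sampling)
> 1. Choose a uniformly random set $S$ of $m$ indices.
> 2. Call $j\in S$ a *core-point* if at least $k$ of the $n$ points lie within $\varepsilon$ of $x_j$.
> 3. Link core-points at distance at most $\varepsilon$. Each connected component starts a cluster.
> 4. Add each remaining point to the cluster of its nearest core-point if that core-point is within $\varepsilon$. Otherwise leave it unclustered.

For $m=n$ this is DBSCAN, with border points assigned by proximity. The pseudocode of Jang and Jiang also merges clusters that share a border point. That only coarsens the output, so our negative results hold for it too. The positive results concern Algorithm 1.

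**Definition 1.** A point is *attached* if some core-point other than itself is within $\varepsilon$ of it.

An attached point shares a cluster with the nearest such core-point. Each cluster contains at most one point that is not attached.

## 4. Theoretical Analysis

### 4.1 Regularity Assumptions

We observe $x_i=y_i+z_i$, where the signals $y_i\sim\pi$ and the noise vectors $z_i\sim N(0,I_D)$ are all independent. Limits are taken along a sequence of problems in which $n,m,D,\pi$ may all vary. "With high probability" means with probability tending to 1.

**Assumption 1.** We have $m\to\infty$, $m\le n$, and $\log m\le AD$ for a constant $A$.

**Definition 2.** Let $\theta\in(0,1)$ solve $-\log(1-\theta)-\theta=2\log m/D$. The *resolution limit* is $\Delta_*=\Delta_*(m)=\sqrt{\theta D}$.

Under Assumption 1, $\Delta_*^4\asymp D\log m$. If $\log m=o(D)$, then $\Delta_*^4\sim4D\log m$.

**Assumption 2.** There are $0\le\ell=o(\Delta_*)$ and $w=m^{-o(1)}$ such that $\pi(B(y,\ell))\ge w$ for every $y$ in the support of $\pi$. Balls are closed.

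**Remark 1.** A mixture with fixed weights satisfies this with $\ell=0$ and $w$ the smallest weight. So does the uniform measure on a fixed compact manifold scaled to diameter $O(\Delta_*)$, with $w\to0$ as slowly as we like.

When the support is a union of separated connected *pieces*, the true label of $x_i$ is the piece containing $y_i$. The *error* is the fraction of mislabeled points under the best one-to-one matching of clusters to pieces. Unclustered points count as mislabeled.

### 4.2 Hyperparameter Settings

We call $(\varepsilon,k)$ *admissible* if $\varepsilon>0$ and $1\le k\le wn/2$. For two balanced Gaussians this allows every bandwidth and every $k\le n/4$.

### 4.3 The resolution limit

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$. With high probability there is a set $G$ of $(1-o(1))n$ indices such that the following holds simultaneously for all admissible $(\varepsilon,k)$. If $i,i'\in G$ are attached and
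$$|y_i-y_{i'}|\le(1-\eta)\Delta_*(m),$$
then $x_i$ and $x_{i'}$ are in the same cluster.

We reduce the problem to convex geometry in the plane through three lemmas, which are proved in the Appendix. Positive constants $c,C$ depend only on $A$ and may change from line to line.

**Types.** Put $L=\sqrt{\log m}$, $d=D-2$ and $\bar r=\sqrt d$. The *type* of a vector $z$ along a unit vector $e$ is the point $\tau=(b,s)$ with $b=\langle z,e\rangle$ and $s=|z-be|$. Thus $|z|=|\tau|$ and $|z-re|=|\tau-(r,0)|$.

The type of a standard Gaussian vector has density proportional to $e^{-I}$, where
$$I(b,s)=\frac{b^2}2+\Lambda(s),\qquad \Lambda(s)=\frac d2\,\psi(s^2/d),\qquad \psi(v)=v-1-\log v .$$
The function $I$ is 1-strongly convex and has minimum 0 at $\tau_0=(0,\bar r)$. Let $T_t=\{I\le t\}$ and $T=T_{\log m}$. Informally, $T$ is the set of types that occur among $m$ draws. Strong convexity at the nearest point of $T_t$ gives
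$$I(\tau)\ge t+\tfrac12\operatorname{dist}(\tau,T_t)^2\qquad(\tau\notin T_t).\tag{1}$$

Let $\rho_*<\bar r$ solve $\Lambda(\rho_*)=\log m$. Assumption 1 gives $\rho_*\ge c\bar r$, so $1\le\Lambda''\le C$ on $[\rho_*/2,\infty)$. Hence $T$ has diameter $O(L)$, and $|\nabla I|\le CL$ within distance 1 of $T$. Also,
$$\bar r-\rho_*\asymp L,\qquad d-\rho_*^2\sim\Delta_*^2\asymp L\bar r .\tag{2}$$
For lengths of order $\bar r$, an error of $o(L)$ is therefore the same as an error of $o(\Delta_*^2)$ in the square.

For $r\ge0$, $\rho\in[\rho_*,\infty]$ and $t\in[0,\log m]$, define
$$h(r,\rho)=\operatorname{dist}\big((r,0),\{\tau\in T:|\tau|\le\rho\}\big),\qquad H_t(r)=\operatorname{dist}\big((r,0),T_t\big).$$
Let $\tau_1$ be the point of $T$ nearest to $(\bar r,0)$. Put $\rho_1=|\tau_1|$ and $\varepsilon_0=h(\bar r,\infty)=h(\bar r,\rho_1)$.

**Lemma 1.**

(a) The functions $h$ and $H_t$ are at most $\sqrt{r^2+d}$. They are nondecreasing and 1-Lipschitz in $r$, with slope at least $c$ for $r\ge\rho_*/2$.

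(b) The function $h$ is jointly convex, and $h(r,\rho_*)=\sqrt{r^2+\rho_*^2}$. Any $\tau\in T$ with $|\tau|\le\rho_*+o(L)$ is within $o(L)$ of $(0,\rho_*)$. Changing $\rho$ by $o(L)$ changes $h$ by $o(L)$, uniformly.

(c) We have $\rho_1\le\bar r-cL$ and $\varepsilon_0\ge\sqrt2\rho_*+cL$. Any $\tau\in T$ within $\varepsilon_0+o(L)$ of $(\bar r,0)$ is within $o(L)$ of $\tau_1$.

**Lemma 2.** For each positive sequence $\xi\to0$ there is $\zeta=o(L)$ such that, for large $m$ and all $t\in[0,\log m]$, the type $V$ of a standard Gaussian vector satisfies

(i) $\Pr(|V-\tau|\le\zeta)\ge\min(0.9,\,m^\xi e^{-t})$ for every $\tau\in T_t$;

(ii) $\Pr(\operatorname{dist}(V,T_t)>\zeta)\le m^{-\xi}e^{-t}$.

**Centers and depth.** Choose a maximal set of support points with pairwise distances greater than $2\ell$, and call them *centers*. Let $\bar y_i$ be the center nearest to $y_i$. Then $|y_i-\bar y_i|\le2\ell$, each center has probability at least $w$, and the number of centers is $J\le1/w$.

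Put $\tilde x_i=\bar y_i+z_i$ and $r_i(a)=|\tilde x_i-a|$. Let $a_i$ be the center minimizing $r_i(a)$, and call $r_i=r_i(a_i)$ the *depth* of $i$. A *hub of $a$* is an index $j\in S$ with $r_j(a)\le\rho_*+\zeta$, where $\zeta$ is as in the next lemma.

We truncate distances at $R=\sqrt{2d}+L$, writing $\sigma_{ij}=\min(|x_i-x_j|,R)$. Let $e_j(k)$ be the distance from $x_j$ to its $k$-th nearest data point, counting itself. Thus $j\in S$ is a core-point exactly when $e_j(k)\le\varepsilon$. Finally, put $t_k=\min(\log(n/k),\log m)$ and $k_0=\max(n/m,\log m)$.

**Lemma 3.** There is a deterministic $\zeta=o(L)$ such that, with high probability, the following hold for some set $G$ of $(1-o(1))n$ indices.

**(E1)** For $i\in G$ and every center $a$, $\big|r_i(a)-\sqrt{d+|\bar y_i-a|^2}\big|\le\zeta$. For $j\in S$, $r_j\ge\rho_*-\zeta$.

**(E2)** For $i\in S\cup G$, every center $a$ and every $\rho\ge\rho_*$, some $j\in S\setminus\{i\}$ has
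$$\bar y_j=a,\qquad r_j(a)\le\rho+\zeta,\qquad \sigma_{ij}\le h(r_i(a),\rho)+\zeta .$$

**(E3)** For $i\in G$ and $j\in S\setminus\{i\}$, some $\tau\in T$ has $\big||\tau|-r_j\big|\le\zeta$ and
$$\sigma_{ij}\ge\min\big(|\tau-(r_i(a_j),0)|,\,R\big)-\zeta .$$

**(E4)** For $j\in S$ and $k\le wn/2$, $\min(e_j(k),R)\le H_{t_k}(r_j)+\zeta$. If also $k\ge k_0$, then $e_j(k)\ge\min(H_{t_k}(r_j),R)-\zeta$.

Moreover, for any deterministic $\omega=o(L)$, the following holds with high probability.

**(E5)** Uniformly over centers $a$ and indices $j\ne j'$ in $S$ of depth at most $\rho_*+\omega$,
$$r_j(a)=\sqrt{\rho_*^2+|a_j-a|^2}+o(L),\qquad \sigma_{jj'}=\min\Big(\sqrt{2\rho_*^2+|a_j-a_{j'}|^2},\,R\Big)+o(L).$$

By (E2), every center has a hub. By (E5), a hub $j$ of $a$ has $|a_j-a|=o(\Delta_*)$.

*Proof of Theorem 1.* We work on the event of Lemma 3, with $\omega$ a large constant multiple of $\zeta$. The argument is deterministic, and its error terms do not depend on $(\varepsilon,k)$. Every upper bound on a truncated distance that we use is below $R$, so it also bounds the true distance.

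We may assume that some index in $G$ is attached. By (E1), (E3) and Lemma 1(a),
$$\varepsilon\ge\varepsilon_0-o(L).\tag{3}$$

**Step 1: core-points are determined by depth.** Let $r_-$ be the least depth of a sampled point that is not a core-point, or $\infty$ if there is none. Set
$$\rho=\min(r_--2\zeta,\ \rho_1).$$
Every sampled point of depth at most $\rho+\zeta$ is a core-point. We claim that
$$\rho<\rho_1\ \Longrightarrow\ k\ge k_0\text{ and every core-point has depth at most }\rho+C\zeta .\tag{4}$$
Suppose $\rho<\rho_1$. Applying (E4) to the point that defines $r_-$ gives
$$\varepsilon<H_{t_k}(r_-)+\zeta .\tag{5}$$
If $k<k_0$, then $t_k\ge\log m-\log\log m$, so by (1) the set $T$ is within $o(L)$ of $T_{t_k}$. The right side of (5) is then at most $h(\rho_1,\infty)+o(L)\le\varepsilon_0-cL$, which contradicts (3).

So $k\ge k_0$. By (E4) and (5), every core-point $j$ has $H_{t_k}(r_j)\le H_{t_k}(r_-)+2\zeta$. The slope bound in Lemma 1(a) now gives (4).

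**Step 2: locating the nearest core-point.** Put $h_0=h(\bar r,\max(\rho,\rho_*))$, so that $\varepsilon_0\le h_0\le R-L$. Let $\rho'=\max(\rho,\rho_*)+C\zeta$ if $\rho<\rho_1$, and let $\rho'=\infty$ otherwise. In both cases $h(\bar r,\rho')=h_0+o(L)$.

For $i\in G$ and any core-point $j\ne i$, (E3) and (4) give
$$\sigma_{ij}\ge\min\big(h(r_i(a_j),\rho'),R\big)-\zeta .\tag{6}$$
Since $r_i(a_j)\ge\bar r-\zeta$ and some $i\in G$ is attached,
$$\varepsilon\ge h_0-o(L).\tag{7}$$

Now let $i\in G$ be attached, and let $j$ be its nearest other core-point. Then $\sigma_{ij}\le h_0+o(L)$. If $\rho\ge\rho_*$, this follows from (E2) with $a=\bar y_i$. If $\rho<\rho_*$, it follows from (5), which gives $\varepsilon\le\sqrt{\rho_*^2+d}+o(L)=h_0+o(L)$.

Comparing with (6) and using the slope bound, we get $r_i(a_j)=\bar r+o(L)$. Therefore
$$|a_j-\bar y_i|=o(\Delta_*),\qquad r_j\le\rho_1+o(L).\tag{8}$$
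The first statement follows from (E1). The second follows from (4) if $\rho<\rho_1$, and from (E3) and Lemma 1(c) if $\rho=\rho_1$.

**Step 3: the case $\rho<\rho_*$.** Let $i,i'$ be as in the theorem, with nearest other core-points $j,j'$. By (8), $|a_j-a_{j'}|\le(1-\eta+o(1))\Delta_*$. By (4), (E5) applies to all core-points. Here $h_0^2=2\rho_*^2+(1+o(1))\Delta_*^2$, so if $j\ne j'$, then
$$\sigma_{jj'}\le\sqrt{2\rho_*^2+(1-\eta)^2\Delta_*^2}+o(L)\le h_0-c\eta L .$$
By (7), $j$ and $j'$ are equal or linked. This proves the theorem in this case.

**Step 4: the case $\rho\ge\rho_*$.** All hubs are now core-points. By (E5), two hubs of the same center are within $\sqrt2\rho_*+o(L)$ of each other. By Lemma 1(c) and (3), they are linked. Let $\mathcal C_a$ be the cluster containing the hubs of $a$. We claim that, for any fixed $\lambda>0$ and all large $m$,
$$\text{every core-point } j\text{ with } r_j(a)\le\bar r-\lambda L\text{ belongs to }\mathcal C_a .\tag{9}$$

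For such a $j$, we have $h(r_j(a),\rho)\le h_0-c\lambda L$. By (E2) and (7), $j$ is linked to a core-point $j'$ with $r_{j'}(a)\le\rho+\zeta$.

We continue from $j'$ towards the hubs. By convexity and Lemma 1, there is a constant $c_1>0$ such that
$$h(u,u)\le\max\big(\sqrt2\rho_*,\ h(\rho,\rho)\big)\le h_0-2c_1L\qquad\text{for all }u\in[\rho_*,\rho].$$
Take $u=\max(\rho_*,\,r_{j'}(a)-c_1L)$. Then $h(r_{j'}(a),u)\le h_0-c_1L$, so (E2) links $j'$ to a core-point $j''$ with $r_{j''}(a)\le u+\zeta$. Either $j''$ is a hub of $a$, or its distance to $a$ is smaller by at least $c_1L-\zeta$. Repeating this step proves (9).

If two centers satisfy $|a-a'|\le(1-\eta/2)\Delta_*$, then (E5) and (2) show that a hub $j$ of $a'$ has $r_j(a)\le\bar r-c\eta L$. Hence, by (9),
$$|a-a'|\le(1-\eta/2)\Delta_*\ \Longrightarrow\ \mathcal C_a=\mathcal C_{a'} .\tag{10}$$
Combining (8), (9) and (10),
$$\text{every attached } i\in G\text{ belongs to }\mathcal C_{\bar y_i}.\tag{11}$$
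Since $|\bar y_i-\bar y_{i'}|\le|y_i-y_{i'}|+4\ell$, the theorem follows from (10) and (11). ∎

**Remark 2.** With $m=n$, the theorem also applies to any selection of disjoint nodes, each with at least two points, from the HDBSCAN hierarchy (Campello et al., 2013) with $k\le wn/2$. Indeed, take two such nodes and the larger of their two bandwidths. At that bandwidth their points are attached and lie in different clusters. Single linkage is the case $k=1$.

### 4.4 Recovering the clusters

We next show that the limit is attained.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$. Suppose the support of $\pi$ consists of connected pieces at mutual distance at least $(1+\eta)\Delta_*(m)$. With $k=\lfloor wn/2\rfloor$ and a suitable deterministic bandwidth satisfying $\varepsilon^2=2D-(1+o(1))\Delta_*^2$, the error tends to 0 in probability.

*Proof.* Take $\varepsilon=\sqrt{\rho_*^2+d}+3\zeta$. We have $k\ge k_0$ and $t_k=o(\log m)$, so $H_{t_k}(r)=\sqrt{r^2+d}-o(L)$. By (E4), all sampled points of depth at most $\rho_*+2\zeta$ are core-points, and all core-points have depth at most $\rho_*+o(L)$.

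By (E1) and (E2), every $i\in G$ is attached, and Step 4 above applies. The centers in a connected piece are joined by chains with steps at most $4\ell$. By (10) and (11), the points of $G$ from one piece lie in one cluster.

By (E5), linked core-points satisfy $|a_j-a_{j'}|\le(1+o(1))\Delta_*$, so $a_j$ and $a_{j'}$ lie in the same piece. Different pieces therefore receive different clusters. ∎

**Corollary 1.** Consider a mixture of a fixed number (at least two) of Gaussians with covariance $I_D$ and fixed weights. Let $w$ be the smallest weight and $\Delta>0$ the smallest distance between means. Suppose $n\to\infty$ and $\log n=O(D)$, and restrict to $k\le wn/2$.

(a) If $\Delta\ge(1+\eta)\Delta_*(n)$, DBSCAN can be tuned to have vanishing error. If $\Delta\le(1-\eta)\Delta_*(n)$, then with high probability every tuning has error at least $w-o(1)$.

(b) DBSCAN++ has vanishing error for some choice of $m\to\infty$, $\varepsilon$ and $k$ if and only if $\Delta^4/D\to\infty$.

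*Proof.* Suppose $\Delta\le(1-\eta)\Delta_*(m)$. By Theorem 1, all attached points of $G$ from the two closest components lie in a single cluster. That cluster is matched to at most one of them, so all but $o(n)$ points of the other are mislabeled. With $m=n$, this and Theorem 2 prove (a).

If $\Delta^4/D\to\infty$, let $m$ grow slowly enough that $\Delta_*(m)\le\Delta/2$, and apply Theorem 2. Otherwise $\Delta^4=O(D)$ along a subsequence. There $\Delta=o(\Delta_*(m))$ for every $m\to\infty$, so the first paragraph applies. ∎

### 4.5 Robustness to hyperparameters

In practice minPts is usually a small constant. For this setting we can find the successful bandwidths exactly.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $\log m=o(D)$, and $k$ is fixed. Suppose the support consists of two connected pieces at distance $\Delta$, each with mass bounded away from 0. Let
$$\Delta^2/\Delta_*^2\to\gamma\in(0,\infty),\qquad(\varepsilon^2-2D)/\Delta_*^2\to\beta\in\mathbb R .$$
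If $-\sqrt3<\beta<\gamma-2\sqrt2$, the error tends to 0 in probability. If $\beta<-\sqrt3$ or $\beta>\gamma-2\sqrt2$, it is bounded away from 0 with high probability.

*Proof.* Here $\Lambda''=2+o(1)$ on $T$, so $T$ is within $o(L)$ of the ellipse $b^2/2+(s-\bar r)^2\le L^2$. This gives
$$\Delta_*^2\sim2L\bar r,\qquad \rho_1=\bar r-(1+o(1))L/\sqrt3,\qquad \varepsilon_0^2=2D-(\sqrt3+o(1))\Delta_*^2 .$$

If $\beta<-\sqrt3$, then (3) fails, so no point of $G$ is attached. Whenever (3) holds, Step 1 gives $\rho=\rho_1$, because $k<k_0$. If $\beta>-\sqrt3$, (E2) then shows that every point of $G$ is attached. As in Theorem 2, the attached points of $G$ from each piece lie in one cluster. It remains to decide whether the two clusters coincide.

Write $g=|y_j-y_{j'}|$. A Gaussian tail bound shows that, with high probability, all sampled pairs satisfy
$$|x_j-x_{j'}|^2=g^2+O(Lg)+|z_j-z_{j'}|^2 .\tag{12}$$
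Note that $L=o(\Delta_*)$. We apply $\Pr(\chi_D^2\le D-2\sqrt{Du})\le e^{-u}$ (Laurent and Massart, 2000) with $u=2\log m+L$. It shows that, with high probability, all sampled pairs have
$$|z_j-z_{j'}|^2\ge2D-(2\sqrt2+o(1))\Delta_*^2 .$$
Thus, if $\beta<\gamma-2\sqrt2$, no link joins the pieces. Each $\mathcal C_a$ contains a hub with $\bar y_j=a$, so the two clusters differ.

Now suppose $\beta>\gamma-2\sqrt2$. We may assume that some point of $G$ is attached, since otherwise the error tends to 1. Choose centers $a,a'$ in different pieces with $|a-a'|\le\Delta+4\ell$.

By Lemma 2(i), with high probability at least $m^{1/2-o(1)}$ sampled indices have $\bar y_j=a$ and $|z_j|\le\bar r-L/\sqrt2$. The same holds for $a'$. These indices have depth below $\rho_1$, so they are core-points. By (9), they lie in $\mathcal C_a$ and $\mathcal C_{a'}$ respectively.

Given the signals and the noise lengths, the noise directions are independent and uniform. Fix $0<\kappa<\sqrt2$. For each of the $m^{1-o(1)}$ cross pairs, consider the event that the two directions have inner product at least $\kappa L/\bar r$. These events are pairwise independent, and each has probability at least $m^{-\kappa^2/2-o(1)}$ by Lemma 2(i). By Chebyshev's inequality, one of them occurs with high probability. For that pair,
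$$|z_j-z_{j'}|^2\le2D-(\sqrt2+\kappa-o(1))\Delta_*^2 .$$
For $\kappa$ close to $\sqrt2$, (12) shows that the pair is linked. So the two clusters coincide. ∎

**Remark 3.** The interval is nonempty exactly when $\gamma>2\sqrt2-\sqrt3\approx1.096$. In this regime, the best admissible minPts therefore lowers the required separation by less than 5% compared with $\mathrm{minPts}=10$. Subsampling divides it by $(\log n/\log m)^{1/4}$.

Well above the limit, concentration of distances gives a finite-sample guarantee. It does not need Assumptions 1 and 2.

**Proposition 1.** There is an absolute constant $C$ such that the following holds. Suppose the support consists of connected pieces at mutual distance at least $\Delta$, and $\pi(B(y,\Delta/12))\ge w_0$ for every $y$ in it. Let $0<\delta<1/2$, and suppose
$$m=\lceil Cw_0^{-1}\log(1/(w_0\delta))\rceil\le n,\qquad \Delta^2\ge C\big(\sqrt{D\log(m/\delta)}+\log(m/\delta)\big).$$
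With probability at least $1-\delta$, the error is at most $\delta$ simultaneously for all $k\le w_0n/2$ and all $\varepsilon^2\in[2D+\Delta^2/3,\ 2D+0.9\Delta^2]$.

*Proof.* Call a pair with signal distance $g$ *faithful* if
$$\big||x_i-x_j|^2-2D-g^2\big|\le(g^2+\Delta^2)/30 .$$
By Gaussian and chi-square tail bounds, a pair is unfaithful with probability at most $(\delta/m)^{10}$. A faithful pair is within $\varepsilon$ if $g\le\Delta/2$, and is not within $\varepsilon$ if $g\ge\Delta$.

Take a maximal subset of the support with pairwise distances greater than $\Delta/6$. It has at most $1/w_0$ points. By the union, Chernoff and Markov bounds, the following hold together with probability at least $1-\delta$:

- each point of this subset is within $\Delta/12$ of a sampled signal;
- each sampled signal has at least $0.7w_0n$ signals within $\Delta/12$;
- all sampled pairs are faithful;
- at most $\delta n/m\le0.2w_0n$ unfaithful pairs involve a sampled index.

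Then every sampled point is a core-point. Every support point is within $\Delta/4$ of a sampled signal, so the core-points of each piece are connected. No link joins two pieces. Finally, each point with no unfaithful sampled partner is within $\varepsilon$ of a core-point from its own piece, and of none from another piece. ∎

**Remark 4.** The gain is not limited to convex clusters. Let $\pi$ put equal uniform mass on two concentric circles of radii $\Delta$ and $2\Delta$, where $\log n=O(D)$ and $D^{1/4}\ll\Delta\le(1-\eta)\Delta_*(n)$. DBSCAN++ has vanishing error by Proposition 1. For DBSCAN, cut the plane into finitely many sectors, each with signal diameter at most $(1-\eta/2)\Delta_*(n)$. Theorem 1 applied in each sector gives error at least $1/2-o(1)$ with high probability, for every bandwidth and any sequence $k=o(n)$.

## 5. Conclusion

We determined the resolution limit of DBSCAN and of uniform DBSCAN++ for signals observed in high-dimensional isotropic Gaussian noise. The limit is set by the shortest noise vectors among the points eligible to be core-points. It therefore grows with the number of those points, and admissible tuning cannot lower it. In this model, subsampling improves both the resolution and the range of usable bandwidths.

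Theorems 1–3 are asymptotic, and we do not claim that this mechanism accounts for any particular benchmark. They do not cover $K$-center sampling, anisotropic noise, $\log m\gg D$, minPts above $wn/2$, or variants that assign points farther than $\varepsilon$ from every core-point.

## Appendix

### A. Proof of Lemma 1

**(a)** The upper bounds follow from $(0,\rho_*)\in T$ and $\tau_0\in T_t$. Distance functions are 1-Lipschitz.

Let $(b,s)$ be the nearest feasible point to $(r,0)$. If the feasible set is a single point, then $b=0$. Otherwise it has an interior point, and there are multipliers $\kappa,\kappa'\ge0$ with
$$(r-b,\,-s)=\kappa\,(b,\ s-d/s)+\kappa'(b,s).$$
Here $\kappa'=0$ when there is no constraint on $|\tau|$. It follows that
$$b=\frac r{1+\kappa+\kappa'},\qquad \frac{s^2}d=\frac\kappa{1+\kappa+\kappa'} .\tag{13}$$
Since $s\ge\rho_*$, we get $r-b\ge rs^2/d\ge cr$ in all cases. The derivative of the distance in $r$ is $r-b$ divided by the distance. It is therefore at least $cr/\sqrt{r^2+d}$, which proves (a).

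**(b)** The set $\{(\tau,\rho):\tau\in T,\ |\tau|\le\rho\}$ is convex, so $h$ is jointly convex. If $(b,s)\in T$ has length at most $\rho_*+u$, then $\rho_*\le s\le\rho_*+u$ and
$$b^2/2\le\Lambda(\rho_*)-\Lambda(s)\le CLu .$$
So $(b,s)$ is within $u+C\sqrt{Lu}$ of $(0,\rho_*)$. This gives the formula for $h(r,\rho_*)$ and the bound $h(r,\rho_*)-h(r,\rho_*+u)\le u+C\sqrt{Lu}$. Because $h$ is convex and nonincreasing in $\rho$, the same bound holds on every interval of length $u$.

**(c)** By (13) with $r=\bar r$ and $\kappa'=0$, we have $\tau_1=(u\bar r,\sqrt v\,\bar r)$ with $u+v=1$ and $v\ge c$. The equation $I(\tau_1)=\log m$ reads
$$\tfrac d2\big(u^2+\psi(v)\big)=\log m ,$$
so $u\asymp L/\bar r$. Now $\rho_1^2=d(1-uv)$, which gives $\rho_1\le\bar r-cL$.

Next, $\varepsilon_0^2/2=dv(1-u/2)$. Using $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$,
$$\psi\big(v(1-u/2)\big)=\psi(v)-\frac{uv}2-\log(1-u/2)\le\psi(v)+\frac34u^2 .$$
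Hence $\Lambda(\varepsilon_0/\sqrt2)\le\log m-du^2/8\le\Lambda(\rho_*)-cL^2$. Since $|\Lambda'|\le CL$ on $[\rho_*,\bar r]$, we obtain $\varepsilon_0/\sqrt2\ge\rho_*+cL$.

Finally, let $\nu$ be the unit vector from $\tau_1$ towards $(\bar r,0)$. It is the direction of $\nabla I(\tau_1)$. For $\tau\in T$, strong convexity gives $\langle\nu,\tau_1-\tau\rangle\ge|\tau-\tau_1|^2/(CL)$. Therefore
$$|\tau-(\bar r,0)|\ge\varepsilon_0+|\tau-\tau_1|^2/(CL),$$
which proves the last claim. ∎

### B. Proof of Lemma 2

We have $I(\tau)\ge|\tau-\tau_0|^2/2$ everywhere, and $I\le C$ within distance 1 of $\tau_0$. So $\int e^{-I}\asymp1$. Take $\zeta=4L\sqrt\xi+\sqrt L$.

By (1), and since $T_t$ has diameter $O(L)$, the probability in (ii) is at most $CL^2e^{-t-\zeta^2/4}\le m^{-\xi}e^{-t}$.

For (i), suppose first that $|\tau-\tau_0|\le\zeta/2$. The probability then tends to 1, because $\zeta\to\infty$. Otherwise, move from $\tau$ a distance $\zeta/2$ towards $\tau_0$. By strong convexity, this lowers $I$ by at least $\zeta^2/8$. On the disk of radius $1/L$ around the new point, $I\le t-\zeta^2/8+C$. This disk has probability at least $cL^{-2}e^{-t+\zeta^2/8}\ge m^\xi e^{-t}$. ∎

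### C. Proof of Lemma 3

By exchangeability, take $S=\{1,\dots,m\}$. Choose $\xi\to0$ with $m^\xi=(w^{-1}\log m)^3$, and let $\zeta_0$ be given by Lemma 2. A type along a zero vector may be taken along any fixed direction.

**Rounding the signals.** We first show that there is $\zeta_1=o(L)$ such that each pair $i\ne j$ satisfies
$$\big|\sigma_{ij}-\min(|\tilde x_i-\tilde x_j|,R)\big|\le\zeta_1\tag{14}$$
with probability at least $1-m^{-10}$.

Condition on the signals. Put $W=z_i-z_j$, $p=y_i-y_j$ and $\bar p=\bar y_i-\bar y_j$, so that $|p-\bar p|\le4\ell$. With the stated probability, $|\langle W,p-\bar p\rangle|\le CL\ell$ and
$$|q+W|\ge\max\big(\sqrt{2d+|q|^2}-CL,\ c\bar r\big)\qquad\text{for }q\in\{p,\bar p\}.$$
The first term in the maximum comes from Gaussian concentration. The second holds because a ball of radius $u\bar r$ has Gaussian mass at most $(Cu)^D$, and $\log m\le AD$.

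If both lengths exceed $R$, then (14) is trivial. Otherwise $|p|,|\bar p|\le C\Delta_*$, and the squared lengths differ by at most $C\ell(\Delta_*+L)=o(L\bar r)$. This proves (14).

By the union and Markov bounds, the following hold with high probability:

- (14) holds for all sampled pairs;
- all but $o(n)$ indices $i$ satisfy (14) with every $j\in S\setminus\{i\}$;
- for each $j\in S$, given $(y_j,z_j)$, a fresh point violates (14) with probability at most $m^{-8}$.

Set $\zeta=\zeta_0+\zeta_1+1$.

**A comparison with one Gaussian.** The density of $\tilde x_j$ at any point is at most that of a standard Gaussian centered at the nearest center. Hence, for any Borel sets $E_a$ and $Z\sim N(0,I_D)$,
$$\Pr(\tilde x_j-a_j\in E_{a_j})\le\sum_a\Pr(Z\in E_a).\tag{15}$$
In particular, let $q$ be a point independent of $\tilde x_j$. By Lemma 2(ii),
$$\Pr\big(\text{the type of }\tilde x_j-a_j\text{ along }q-a_j\text{ is farther than }\zeta_0\text{ from }T\big)\le Jm^{-1-\xi}.\tag{16}$$

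**(E1).** With probability at least $1-Jm^{-\xi}$, the type of $z_i$ along $a-\bar y_i$ is within $\zeta_0$ of $\tau_0$ for every center $a$. This gives the first statement. The second follows from (16) with any fixed $q$ and a union bound over $j\in S$.

**(E2).** Condition on $\tilde x_i$, fix $a$, and take a 1-net of $T$ with $O(L^2)$ points. Fix a net point. By Lemma 2(i), each other sampled index has probability at least $wm^{\xi-1}$ of having $\bar y_j=a$ and noise type, along $\tilde x_i-a$, within $\zeta_0$ of that net point. The probability that none does is at most $\exp(-\tfrac12\log^3m)$.

This allows a union bound over net points, centers and $i\in S$. For each $i\notin S$ the failure probability is $o(1)$. Choosing a net point next to the minimizer that defines $h(r_i(a),\rho)$, and using (14), gives (E2) for all $\rho$.

**(E3).** Apply (16) with $q=\tilde x_i$, sum over $j\in S\setminus\{i\}$, and use (14). The failure probability for each $i$ is $o(1)$.

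Let $G$ be the set of indices that satisfy all the requirements above. By Markov's inequality, $|G|=(1-o(1))n$ with high probability.

**(E4).** Condition on $(y_j,z_j)$. By Lemma 2(i) for the center $a_j$, each other index $i$ has $\sigma_{ij}\le H_{t_k}(r_j)+\zeta$ with probability at least
$$w\min(0.9,\,m^\xi e^{-t_k})-m^{-8}.$$
Since $ne^{-t_k}\ge k$ and $k\le wn/2$, the expected number of such indices is at least $\max(1.7k,\tfrac12\log^3m)$. By the Chernoff bound, fewer than $k$ occur with probability at most $e^{-c(k+\log^3m)}$. The sum over $j\in S$ and $k$ is $o(1)$.

If $k\ge k_0$, then $e^{-t_k}=k/n\ge1/m$. Every center is at distance at least $r_j$ from $\tilde x_j$, and $H_{t_k}$ is nondecreasing. By Lemma 2(ii), each other index has $\sigma_{ij}<\min(H_{t_k}(r_j),R)-\zeta$ with probability at most
$$m^{-\xi}k/n+m^{-8}\le2m^{-\xi}k/n .$$
At least $k-1$ indices do so with probability at most $(Cm^{-\xi})^{k-1}\le e^{-3k}$. The sum over $j\in S$ and $k\ge\log m$ is $o(1)$.

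**(E5).** Call $j\in S$ *deep* if $r_j\le\rho_*+\omega$. Apply (15) and Lemma 2(ii) with
$$t=\Lambda(\rho_*+\omega+2\zeta_0)=(1-o(1))\log m .$$
They show that the expected number $N$ of deep indices is at most $m^{o(1)}$.

Choose $\xi'\to0$ with $m^{\xi'}\gg J(J+N)$, and apply (16) with $\xi'$ and its corresponding error $o(L)$. Let $q$ range over the centers and over the points $\tilde x_{j'}$ with $j'\ne j$ deep. The expected number of exceptional pairs $(j,q)$ is at most $J(J+N)m^{-\xi'}=o(1)$.

Suppose there are no exceptions. For deep $j$, Lemma 1(b) shows that each of these types is $(0,\rho_*)+o(L)$. Hence
$$|\tilde x_j-q|=\sqrt{\rho_*^2+|q-a_j|^2}+o(L).$$
Taking $q=a$ gives the first formula in (E5). Taking $q=\tilde x_{j'}$, substituting the first formula for $r_{j'}(a_j)$, and applying (14) gives the second. ∎
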